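\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{median}

\title{The Exact Cost of Under-Quantization\\ in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
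\noindent\textbf{Abstract.} We determine how well ReLU networks of width $W$, depth $L$, and $b$ fractional bits per weight approximate Lipschitz and H\"older functions, for all sufficiently large $W,L$ and all $b$. Ou, Schenkel, and B\"olcskei found three quantization regimes for Lipschitz functions on $[0,1]$, but their upper and lower bounds in the under-quantization regime have different exponential rates. For smoothness $s\geq1$ on $[0,1]^d$, we prove that the minimax error in this regime is exactly $2^{-Lb-1}$, that the regime ends at $Lb=(s/d)\log(W^2\log W)+O(1)$, and that from there on the error is of order $(W^2L\min\{b,L\log W\})^{-s/d}$. Up to a term of this order, we also determine the best uniform error for each individual function of any smoothness $s>0$. For the $L^p$-error with $p<\infty$, we show that there is no under-quantization regime. The main tool is a continuous Euclidean algorithm that allows networks with integer weights to divide.
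\end{minipage}
\end{center}
\vspace{0.5cm}

\section{Introduction}

The subject of this paper is the smallest error with which fully connected ReLU networks of width $W$, depth $L$, and $b$ fractional bits per weight can approximate functions of given smoothness. For $1$-Lipschitz functions on $[0,1]$ and large $W,L$, Ou, Schenkel, and B\"olcskei \cite[Theorem~5.1, Corollary~2.14]{OSB} showed that the minimax error $\cA$ passes through three regimes as $b$ grows. In the proper-quantization regime it is of order $(W^2Lb)^{-1}$, the best that $W^2Lb$ bits allow. In the over-quantization regime, which begins when $b$ is of order $L\log W$, their bounds no longer depend on $b$. In the under-quantization regime, where $Lb$ is below a large multiple of $\log W$, they obtained
\begin{equation}\label{eq:old}
\tfrac12\,2^{-Lb}\leq\cA\leq C\alpha^{-Lb}
\end{equation}
with a constant $\alpha>1$. Their proof gives $\log\alpha<10^{-10}$. Thus the exponential rate in this regime remained open, and so did the precision at which networks start to use their memory optimally.

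We settle both questions. With $M=W^2L\min\{b,L\log W\}$, we prove that
\begin{equation}\label{eq:new}
\max\bigl\{\tfrac12\,2^{-Lb},\,cM^{-1}\bigr\}\leq\cA\leq\max\bigl\{\tfrac12\,2^{-Lb},\,CM^{-1}\bigr\}
\end{equation}
for all $b$ and all $W,L$ above an absolute constant. The lower bound in \eqref{eq:old} is hence an \emph{equality} up to $Lb=2\log W+\log\log W-O(1)$, and proper quantization starts at that point. For instance, when $Lb$ is about $3\log W$, the upper bound in \eqref{eq:old} is of order $W^{-3\log\alpha}$, whereas the true order is $(W^2\log W)^{-1}$.

Our main result, Theorem~\ref{thm:main}, goes beyond \eqref{eq:new} in three ways. First, it covers H\"older balls of every smoothness $s>0$ on $[0,1]^d$, with $M^{-s/d}$ in place of $M^{-1}$. Exact equality in the under-quantization regime turns out to hold if and only if $s\geq1$. Second, it determines the best uniform error for each individual target up to $O(M^{-s/d})$. The only further obstruction is that a quantized network takes values in a discrete set at each rational point. Third, it shows that this obstruction can be confined to a set of very small measure. As a result, the minimax $L^p$-error, $1\leq p<\infty$, is of order $M^{-s/d}$ at every precision, including $b=1$ at constant depth.

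The closest work after \cite{OSB} concerns real-valued weights or other activation functions. Ou and B\"olcskei \cite{OB} established tight covering number bounds for networks with bounded weights. These remove a $\log L$ term from the lower bound of \cite{OSB} in the over-quantization regime, and we use them for this purpose. Nagler \cite{Nagler} proved that $(W^2L^2\log W)^{-s/d}$ is the exact order on all H\"older balls for bounded real weights; for $s\leq1$ and unrestricted weights, the upper bound is due to Shen, Yang, and Zhang \cite{SYZ}. When $Lb$ exceeds a large multiple of $\log W$, the order $M^{-s/d}$ can be obtained by combining \cite{Nagler} with the rounding argument and the depth-precision tradeoff of \cite{OSB}. Our contribution lies in the remaining range. Li, Shen, Yang, and Zhang \cite{LSYZ} obtained the $L^p$-rate $(W^2b)^{-s/d}$ at fixed depth and every precision for $s\leq1$, using specially designed activation functions. Our result shows that the ReLU attains this rate as well, up to the onset of over-quantization.

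The role of rational points is known in qualitative form. On $[0,1]$, the uniform closure of the continuous piecewise affine functions with integer coefficients consists of the continuous functions that map each rational with denominator $q$ into $q^{-1}\Z$. We refer to Abbadini, Marra, and Spada \cite{AMS} and the earlier work of Goodearl and Handelman \cite{GH}. Part~1 of Theorem~\ref{thm:main} is a quantitative counterpart with an optimal remainder. A similar contrast between uniform and mean approximation is classical for polynomials with integer coefficients \cite{Ferguson}.

The difficulty in proving \eqref{eq:new} is that an output resolution of $2^{-Lb}$ requires a factor $2^{-b}$ from every layer. Clearing these denominators, as in \cite[Lemma~2.12]{OSB} and \cite[Lemma~16]{AHM}, leaves a network with integer weights that has to do all the work. We first construct a memory-optimal approximant based on exact integer arithmetic. We then divide its output by a large integer, using only integer weights. For this we run a continuous Euclidean algorithm on $(1,x_1,\dots,x_d)$, which extracts from the input $x$ itself a small unit in which the quotient can be expressed.

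\medskip
\textit{Notation.} We write $\N=\{1,2,\dots\}$, $[k]=\{0,\dots,k-1\}$, and $\rho(t)=\max\{t,0\}$, applied entrywise to vectors. The symbol $\log$ denotes the binary logarithm, and $1_k$ is the all-ones vector in $\R^k$. Function norms $\|\cdot\|_p$ are taken over $[0,1]^d$. A \emph{rational point} is an element $\xi$ of $\mathbb{Q}^d\cap[0,1]^d$, and $\den(\xi)$ is the smallest $q\in\N$ with $q\xi\in\Z^d$. The dimension $d\in\N$ and the smoothness $s>0$ are fixed throughout, and
\[
\gamma=s/d,\qquad r=\lceil s\rceil-1,\qquad s_0=\min\{s,1\}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $s$ and may change between occurrences.

\subsection{Key concepts and outline}

The H\"older ball $H^s$ consists of all $f\in C^r([0,1]^d)$ with $\|\partial^\mu f\|_\infty\leq1$ for all multi-indices $|\mu|\leq r$ and $|\partial^\mu f(x)-\partial^\mu f(y)|\leq\|x-y\|_\infty^{s-r}$ for $|\mu|=r$. For $d=s=1$ this is the class studied in \cite{OSB}. Every $f\in H^s$ satisfies
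\begin{equation}\label{eq:modulus}
|f(x)-f(y)|\leq\|x-y\|_1^{s_0}.
\end{equation}

\begin{definition}
A network of depth $L$ is a sequence of affine maps $S_i:\R^{N_{i-1}}\to\R^{N_i}$, $i=1,\dots,L$. It realizes the map $S_L\circ\rho\circ\dots\circ\rho\circ S_1$. Its width is $\max_{0\leq i\leq L}N_i$, and its weights are the entries of the matrices and bias vectors of the $S_i$. For $\A\subseteq\R$, let $\cR_\A(W,L)$ be the set of maps realized by networks of width at most $W$ and depth at most $L$ with weights in $\A$. We put $\cZ(W,L,B)=\cR_{\Z\cap[-B,B]}(W,L)$. Following \cite{OSB}, $\cR^1_b(W,L)$ denotes the set of maps $\R^d\to\R$ in $\cR_\A(W,L)$ for $\A=(-4,4)\cap2^{-b}\Z$.
\end{definition}

We study the minimax error
\[
\cA_p(W,L,b)=\sup_{f\in H^s}\ \min_{g\in\cR^1_b(W,L)}\|f-g\|_p,\qquad1\leq p\leq\infty,
\]
for $W,L,b\in\N$ with $W\geq\max\{2,d\}$. It will be expressed through the \emph{output resolution} and the \emph{effective memory}
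\[
\delta=2^{-Lb},\qquad M=M(W,L,b)=W^2L\min\{b,L\log W\}.
\]

\begin{definition}
The arithmetic defect of $f:[0,1]^d\to\R$ at resolution $\delta$ is
\[
\Delta_\delta(f)=\sup_{\xi}\ \dist\Bigl(f(\xi),\frac{\delta}{\den(\xi)}\Z\Bigr)\in[0,\delta/2],
\]
where $\xi$ ranges over all rational points.
\end{definition}

Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:upper} provides the approximant based on integer arithmetic, and Section~\ref{sec:division} shows how to divide its output. Section~\ref{sec:regimes} states and proves the main theorem and describes the resulting regimes. The longer constructions are in the appendices.

\section{Lower Bounds on the Minimax Error}\label{sec:lower}

\subsection{Lower bound incurred by the effective memory}

Let $\cK(\varepsilon,\mathcal F,L^p)$ be the smallest number of closed $L^p$-balls of radius $\varepsilon$, centered in $\mathcal F$, that cover $\mathcal F$. We use the classical entropy estimates \cite{KT,Clements}: for some $\varepsilon_0=\varepsilon_0(d,s)>0$,
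\begin{align}
\log\cK(\varepsilon,H^s,L^\infty)&\leq C\varepsilon^{-1/\gamma},\qquad\varepsilon>0,\label{eq:KT}\\
\log\cK(\varepsilon,H^s,L^1)&\geq c\,\varepsilon^{-1/\gamma},\qquad0<\varepsilon\leq\varepsilon_0.\label{eq:Cl}
\end{align}
We also need two facts about networks. By \cite[Proposition~2.4]{OSB},
\begin{equation}\label{eq:count}
\log|\cR^1_b(W,L)|\leq20W^2Lb.
\end{equation}
By \cite[Theorem~2.1]{OB}, the set $\mathcal G$ of maps $\R^d\to\R$ in $\cR_{[-4,4]}(W,L)$ satisfies
\begin{equation}\label{eq:cover}
\log\cK(\varepsilon,\mathcal G,L^1)\leq30W^2L\log\bigl(4^L(W+1)^L/\varepsilon\bigr),\qquad0<\varepsilon<1/2.
\end{equation}
The next bound follows from the usual comparison of entropies, as in \cite{OSB,OB,Nagler}.

\begin{proposition}\label{prop:memory}
For all $p\in[1,\infty]$, we have $\cA_p(W,L,b)\geq cM^{-\gamma}$.
\end{proposition}
\begin{proof}
It suffices to treat $p=1$. Let $0<\eta<\min\{1/2,\varepsilon_0/4\}$, put $\varepsilon=\eta M^{-\gamma}$, and suppose that $\cA_1(W,L,b)\leq\varepsilon$. The balls of radius $2\varepsilon$ around an $\varepsilon$-covering of $\cR^1_b(W,L)$, or of $\mathcal G$, then cover $H^s$. After moving their centers into $H^s$, we see that $\log\cK(4\varepsilon,H^s,L^1)$ is bounded by the right-hand sides of both \eqref{eq:count} and \eqref{eq:cover}. Since $\log M\leq5L\log W$, it follows from \eqref{eq:Cl} that
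\[
c\,(4\eta)^{-1/\gamma}M\leq C\bigl(1+\log(1/\eta)\bigr)M.
\]
This is false for a sufficiently small $\eta=\eta(d,s)$.
\end{proof}

\subsection{Lower bound incurred by rational points}

The following observation extends \cite[Lemma~2.12, Proposition~2.13]{OSB} from dyadic points to all rational points.

\begin{proposition}\label{prop:defect}
For $f\in H^s$ and $g\in\cR^1_b(W,L)$, we have $\|f-g\|_\infty\geq\Delta_\delta(f)$. Moreover, $\cA_\infty(W,L,b)\geq\delta/2$, with strict inequality if $s<1$.
\end{proposition}
\begin{proof}
If the input of a layer has entries in $q^{-1}\Z$, $q\in\N$, then its output has entries in $(2^bq)^{-1}\Z$. Hence $g(\xi)\in\delta\den(\xi)^{-1}\Z$ at every rational point $\xi$, which gives the first claim. In particular, $g(0)\in\delta\Z$, and the constant function $\delta/2$ gives $\cA_\infty\geq\delta/2$.

For $s<1$, let $f(x)=\delta/2+\frac s2x_1^s\sin(\ln x_1)$, extended continuously to $x_1=0$. As $|f|\leq1$ and $|\partial_1f|\leq sx_1^{s-1}$, we have $f\in H^s$. Every $g\in\cR^1_b(W,L)$ is Lipschitz continuous and has $g(0)\leq0$ or $g(0)\geq\delta$. Hence $|f-g|>\delta/2$ at $(x_1,0,\dots,0)$ for small $x_1$ with $\sin(\ln x_1)=1$ or $\sin(\ln x_1)=-1$, respectively. Since $\cR^1_b(W,L)$ is finite, the last claim follows.
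\end{proof}

\section{A Constructive Upper Bound by Integer Arithmetic}\label{sec:upper}

Our constructions are parametrized by integers $m\geq8$, $\ell\geq1$, and $b\geq1$. In Section~\ref{sec:regimes}, $m$ and $\ell$ will be fixed fractions of $W$ and $L$. Set
\[
N=M(m,\ell,b),\quad\omega=\bigl\lfloor\tfrac13\log m\bigr\rfloor,\quad w=2^\omega,\quad n=2+\lceil\log\ell\rceil,\quad b_0=\min\{b,\omega\},
\]
and let $K$ be the power of two with $N^\gamma\leq K<2N^\gamma$. Then
\begin{equation}\label{eq:sizes}
w^3\leq m\leq w^6,\qquad m^2\leq N\leq m^3\ell^2\leq w^{20n}.
\end{equation}
A number that is polynomial in $N$ therefore has only $O(n)$ digits in base $w$, while every fixed power of $n$ is $O(\ell)$. This is why arithmetic in base $w$ will fit into the available depth. From now on we work with the weight set
\[
\A=2^{b_0}\bigl([-1,1]\cap2^{-b}\Z\bigr),
\]
which contains $0$ and $\pm1$. For $b\leq\omega$, it consists of the integers of magnitude at most $2^b$.

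\begin{definition}\label{def:cheap}
A number is \emph{moderate} if its magnitude is at most $w^{n^C}$. A map is \emph{cheap} if it lies in $\cZ(Cw^2,n^C,w^{n^C})$, and \emph{affordable} if it lies in $\cR_\A(Cm,C\ell)$.
\end{definition}

These terms are used like $O$-notation. In every statement and proof involving them, the constants depend only on $d$, $s$, the parameter $\kappa$ if there is one, and the constants in the hypotheses. They never depend on $m$, $\ell$, $b$, or the target function.

We use the following rules without further mention; they follow from \eqref{eq:sizes} and Lemmas~\ref{lem:calculus} and~\ref{lem:ternary}. Maxima, minima, and medians of boundedly many numbers are cheap, as are affine maps of dimensions $O(w^2)$ with moderate integer coefficients. Tuples and compositions of boundedly many cheap (affordable) maps are cheap (affordable). A composition of $n^C$ cheap maps with common constants is cheap. Finally,
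\begin{equation}\label{eq:cheap}
\text{every cheap map lies in }\cZ(Cm,n^C,1)\text{ and is therefore affordable.}
\end{equation}

The first ingredient of the upper bound approximates the magnified target $Kf$ within a constant.

\begin{proposition}\label{prop:approx}
There is a constant $C_0=C_0(d,s)\in\N$ such that for every $f\in H^s$ there is an affordable $F:\R^d\to\R$ with $\|F-Kf\|_\infty\leq C_0$.
\end{proposition}
\begin{proof}
The construction is given in Appendix~\ref{app:approx}.
\end{proof}

The second ingredient scales an affordable function down. Every layer contributes to the scaling, including the layers that are busy computing.

\begin{lemma}\label{lem:scaling}
Let $W,L\in\N$ with $W\geq2w$, and let $G:\R^d\to\R$ lie in $\cR_\A(W-1,L/2)$. Then $2^{-k}G\in\cR^1_b(W,L)$ for every integer $0\leq k\leq Lb_0$.
\end{lemma}
\begin{proof}
Let $G$ be realized by the maps $z\mapsto A_iz+c_i$, $i=1,\dots,L_0$, with $L_0\leq L/2$. Replace them by
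\[
x\mapsto2^{-b_0}(A_1x+c_1,\,1),\qquad(z,t)\mapsto2^{-b_0}(A_iz+c_it,\,t),\quad i\geq2,
\]
and drop the extra coordinate in the last layer. By induction and positive homogeneity of $\rho$, layer $i$ outputs $2^{-ib_0}$ times its original output, together with the extra coordinate $2^{-ib_0}$. The new network thus realizes $2^{-L_0b_0}G$, has width at most $W$, and has weights in $[-1,1]\cap2^{-b}\Z$.

One more layer multiplies a scalar output $z$ by $2^j$, for any integer $|j|\leq b_0$. To do so, replace the output neuron by $\max\{1,2^j\}$ copies each of $\rho(z)$ and $\rho(-z)$, and sum these with weights $\pm\min\{1,2^j\}$. This needs at most $2w$ neurons. With $L-L_0$ such layers we reach $2^jG$ for every integer $j$ in $[-Lb_0,(L-2L_0)b_0]\supseteq[-Lb_0,0]$.
\end{proof}

If $K\leq2^{Lb}$, these two results will give the approximant $F/K$, with error $O(N^{-\gamma})$. If $K>2^{Lb}$, scaling can supply only the factor $2^{-Lb}$, and a division by $K/2^{Lb}$ remains to be carried out.

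\section{Division with Integer Weights}\label{sec:division}

At an input $x$, a network with integer weights can only produce elements of the group $\Z+x_1\Z+\dots+x_d\Z$. At a rational point $\xi$, this group is $\den(\xi)^{-1}\Z$. The next result shows that a cheap map can divide with essentially no loss other than the one forced by these groups.

\begin{proposition}\label{prop:division}
Let $S,P,\Theta\in\N$ be moderate. There is a cheap $\Gamma:\R^{d+1}\to\R$ such that for every $x\in[0,1]^d$ there is a rational point $\xi$ with $\|x-\xi\|_\infty\leq1/\Theta$ and
\[
\Bigl|\Gamma(x,h)-\frac hS\Bigr|\leq\dist\Bigl(\frac hS,\frac1{\den(\xi)}\Z\Bigr)+\frac1S\qquad\text{for all }h\in[-P,P].
\]
\end{proposition}
\begin{proof}
The construction is given in Appendix~\ref{app:division}.
\end{proof}

Applying $\Gamma$ to the output of $F$ yields a pointwise error bound. Put $C_1=2C_0+2$.

\begin{proposition}\label{prop:pointwise}
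Let $\kappa\in\N$, let $Q\in\N$ divide $K$, and let $f\in H^s$. There is an affordable $G$ such that for every $x\in[0,1]^d$ there is a rational point $\xi$ with $\|x-\xi\|_\infty\leq\min\{N^{-\kappa},(8dQ)^{-1}\}$ and
\begin{equation}\label{eq:pointwise}
|G(x)-Qf(x)|\leq\dist\Bigl(Qf(\xi),\frac1{\den(\xi)}\Z\Bigr)+\frac{C_1Q}K.
\end{equation}
\end{proposition}
\begin{proof}
Take $F$ from Proposition~\ref{prop:approx}. Take $\Gamma$ from Proposition~\ref{prop:division} with $S=K/Q$, $P=K+C_0$, and $\Theta=\lceil N^\kappa+8dK^{1/s_0}\rceil$, which are moderate by \eqref{eq:sizes}. Set $G(x)=\Gamma(x,F(x))$. For the point $\xi$ associated with $x$, \eqref{eq:modulus} gives $K|f(x)-f(\xi)|\leq1$. Hence
\[
|F(x)/S-Qf(x)|\leq C_0/S,\qquad|F(x)/S-Qf(\xi)|\leq(C_0+1)/S.
\]
As the distance to a set is $1$-Lipschitz, \eqref{eq:pointwise} follows.
\end{proof}

The first term in \eqref{eq:pointwise} is at most $1/4$ unless $\xi$ is a vertex of the cube. For $s\geq1$, a correction near the vertices removes the remainder from the worst-case bound.

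\begin{proposition}\label{prop:exact}
Let $s\geq1$, and let $Q\in\N$ be a divisor of $K$ with $4C_1Q\leq K$. For every $f\in H^s$ there is an affordable $G$ with $\|G-Qf\|_\infty\leq1/2$.
\end{proposition}
\begin{proof}
For $e\in\{0,1\}^d$, let $\lambda_e(x)=Q\|x-e\|_1$. The function $G$ of Proposition~\ref{prop:pointwise}, with $\kappa=1$, satisfies $|G-Qf|\leq1$ on the cube. It satisfies $|G-Qf|\leq1/2$ outside the sets $\{\lambda_e\leq1/8\}$, since there $\xi$ is not a vertex.

Fix $e$ and write $Qf(e)=k+\sigma\phi$ with $k\in\Z$, $\sigma\in\{-1,1\}$, and $\phi\in[0,1/2]$. Put $A_e=k+\sigma\lambda_e$. By \eqref{eq:modulus}, $\sigma(Qf-A_e)\in[\phi-2\lambda_e,\phi]$, so that
\begin{equation}\label{eq:vertex}
|A_e-Qf|\leq\max\{1/2,\,2\lambda_e\}.
\end{equation}
Let $\psi_e=2\rho(8\lambda_e-1)$ and define the affordable function
\[
G^+=\med(A_e-\psi_e,\ G,\ A_e+\psi_e).
\]
Where $\lambda_e\geq1/4$, we have $|G-A_e|\leq1+2\lambda_e\leq\psi_e$, and so $G^+=G$. Where $\lambda_e\leq1/4$, the value $G^+$ lies between $G$ and $A_e$, and $|A_e-Qf|\leq1/2$ by \eqref{eq:vertex}. Where $\lambda_e\leq1/8$, we have $G^+=A_e$. Thus $|G^+-Qf|\leq\max\{|G-Qf|,1/2\}$ on the cube, and $|G^+-Qf|\leq1/2$ on $\{\lambda_e\leq1/8\}$. It remains to apply this correction at each of the $2^d$ vertices in turn.
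\end{proof}

\section{The Sharp Quantization Regimes}\label{sec:regimes}

We can now state the main result. Recall that $\delta=2^{-Lb}$, $M=W^2L\min\{b,L\log W\}$, and $\gamma=s/d$.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $s>0$. There are $c,C,D>0$, depending only on $d$ and $s$, such that the following holds for all $W,L,b\in\N$ with $W,L\geq D$.
\begin{enumerate}
\item For every $f\in H^s$,
\[
\Delta_\delta(f)\leq\min_{g\in\cR^1_b(W,L)}\|f-g\|_\infty\leq\Delta_\delta(f)+CM^{-\gamma}.
\]
\item The uniform minimax error satisfies
\[
\max\{\delta/2,\,cM^{-\gamma}\}\leq\cA_\infty(W,L,b)\leq
\begin{cases}
\max\{\delta/2,\,CM^{-\gamma}\},&s\geq1,\\
\delta/2+CM^{-\gamma},&s<1.
\end{cases}
\]
\item For $1\leq p<\infty$, and with $C$ and $D$ depending also on $p$,
\[
cM^{-\gamma}\leq\cA_p(W,L,b)\leq CM^{-\gamma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Propositions~\ref{prop:memory} and~\ref{prop:defect}. For the upper bounds, let $\kappa=1$ in Parts~1 and~2, and $\kappa=\lceil\gamma(d+1+p)\rceil$ in Part~3. Choose $C_2=C_2(d,s,\kappa)\in\N$ such that, for all $m,\ell,b$, the functions $G$ in Propositions~\ref{prop:pointwise} and~\ref{prop:exact} lie in $\cR_\A(C_2m,C_2\ell)$ and $\log K\leq C_2\ell\omega$. The latter is possible by \eqref{eq:sizes}. Set
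\[
m=\Bigl\lfloor\frac{W-1}{C_2}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac L{2C_2}\Bigr\rfloor,\qquad Q=\min\{K,2^{Lb}\}.
\]
For large $D$, we have $m\geq\max\{8,\sqrt W,W/(4C_2)\}$ and $\ell\geq L/(4C_2)$. Consequently,
\begin{equation}\label{eq:KM}
1/K\leq N^{-\gamma}\leq CM^{-\gamma}.
\end{equation}
Moreover, $Q$ is a power of two that divides $K$, and $Q\leq2^{Lb_0}$ because $K\leq2^{L\omega}$. By Lemma~\ref{lem:scaling}, $g=G/Q$ belongs to $\cR^1_b(W,L)$ for $G$ from either proposition.

\emph{Part 1.} Divide \eqref{eq:pointwise} by $Q$. If $Q=2^{Lb}$, this gives $\|f-g\|_\infty\leq\Delta_\delta(f)+C_1/K$. If $Q=K$, it gives $\|f-g\|_\infty\leq(C_1+1)/K$. Now apply \eqref{eq:KM}.

\emph{Part 2.} Part~1 gives $\cA_\infty\leq\delta/2+CM^{-\gamma}$ for all $s$. Let $s\geq1$. If $4C_12^{Lb}\leq K$, then $Q=2^{Lb}$, and Proposition~\ref{prop:exact} gives $\cA_\infty\leq\delta/2$. Otherwise $\delta<4C_1/K$, and $\cA_\infty\leq CM^{-\gamma}$ by \eqref{eq:KM}.

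\emph{Part 3.} There are at most $N^\gamma(2N^\gamma)^d$ rational points with denominator at most $N^\gamma$. The set $X$ of points of the cube within $\|\cdot\|_\infty$-distance $N^{-\kappa}$ of one of them therefore has measure at most $4^dN^{\gamma(d+1)-\kappa}\leq4^dN^{-\gamma p}$. By \eqref{eq:pointwise}, $|f-g|\leq N^{-\gamma}+C_1/K$ outside $X$ and $|f-g|\leq1+C_1/K$ on $X$. Hence $\|f-g\|_p\leq(1+C_1+4^d)N^{-\gamma}$, and \eqref{eq:KM} completes the proof.
\end{proof}

Solving for the precision at which the two terms in Part~2 balance gives a sharp form of \cite[Theorem~5.1]{OSB}, which concerns $d=s=1$.

\begin{corollary}\label{cor:regimes}
There are $c,C,D,E>0$, depending only on $d$ and $s$, such that for $W,L\geq D$ the number $\tau=\gamma\log(W^2\log W)-E$ satisfies $0<\tau/L<L\log W$, and the following holds for $b\in\N$.
\begin{enumerate}
\item \emph{Under-quantization.} If $b\leq\tau/L$ and $s\geq1$, then
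\[
\cA_\infty(W,L,b)=2^{-Lb-1}.
\]
If $b\leq\tau/L$ and $s<1$, then $2^{-Lb-1}<\cA_\infty(W,L,b)\leq2^{-Lb}$.
\item \emph{Proper quantization.} If $\tau/L<b<L\log W$, then
\[
c\,(W^2Lb)^{-\gamma}\leq\cA_\infty(W,L,b)\leq C(W^2Lb)^{-\gamma}.
\]
\item \emph{Over-quantization.} If $b\geq L\log W$, then
\[
c\,(W^2L^2\log W)^{-\gamma}\leq\cA_\infty(W,L,b)\leq C(W^2L^2\log W)^{-\gamma}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $C_3$ be the constant $C$ in Part~2 of Theorem~\ref{thm:main}, and fix $E>0$ with $2^E\geq2C_3\gamma^{-\gamma}$. For large $D$ we have $2\gamma\leq\gamma\log W\leq\tau\leq3\gamma\log W$ and $L>3\gamma$, so that $\tau/L<L\log W$. The function $\varphi(t)=2^t(W^2t)^{-\gamma}$ increases for $t\geq2\gamma$, and
\[
2^{-E}(3\gamma)^{-\gamma}\leq\varphi(\tau)=2^{-E}\Bigl(\frac{\log W}\tau\Bigr)^\gamma\leq\frac1{2C_3}.
\]
If $Lb\leq\tau$, then $M=W^2Lb$ and $C_3M^{-\gamma}=C_3\varphi(Lb)\delta\leq\delta/2$. If $Lb>\tau$, then $M^{-\gamma}\geq\varphi(Lb)\delta\geq c\,\delta$. The claims now follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:defect}.
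\end{proof}

The threshold $\tau$ is correct up to an additive constant. Indeed, for $Lb=\tau-t$ with $t\geq0$, we have $\varphi(Lb)\leq2^{-t}(1+t)^\gamma\varphi(\tau)$. The error then exceeds the memory bound $(W^2Lb)^{-\gamma}$ by a factor of at least $c\,2^t(1+t)^{-\gamma}$. For $W,L\geq D$, the memory bound is therefore attained up to a constant factor in the uniform norm if and only if
\[
Lb\geq\frac sd\log(W^2\log W)-O(1)\qquad\text{and}\qquad b=O(L\log W).
\]
In $L^p$, the first condition disappears. The advantage that depth has at low precision is thus specific to the uniform norm, once the depth exceeds a constant.

In Part~3 of Theorem~\ref{thm:main}, this constant has to depend on $p$. Every $g\in\cR^1_b(W,L)$ is $(4W)^L$-Lipschitz with respect to $\|\cdot\|_\infty$, so it differs from the constant $\delta/2$ by at least $\delta/4$ on a cube of side $\delta(4W)^{-L}/4$ at the origin. For fixed $L$ and $b$, the error $\cA_p$ is hence at least of order $W^{-dL/p}$, and the rate $W^{-2\gamma}$ requires $L\geq2\gamma p/d$. We have not tried to find the smallest admissible $D$ in any part of the theorem.

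\appendix

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

The proof combines exact arithmetic on moderate integers with look-up tables holding $O(N)$ bits. We say that a map defined on a subset of $\R^k$ is cheap or affordable if it has an extension with that property.

\subsection{Exact Arithmetic}

The following staircase function will also be used in Appendix~\ref{app:division}. For that purpose its step height $v$ is an input, and it is controlled on the ramps between the steps as well.

\begin{lemma}\label{lem:stair}
Let $k,P\in\N$ be moderate. There is a cheap $\Psi=\Psi_{k,P}:\R^2\to\R$ such that, for all $t,v\geq0$, the remainder $\bar t=t-k\Psi(t,v)$ has the following properties.
\begin{enumerate}
\item[(a)] $0\leq\bar t\leq t$. If $t>0$, then $\bar t>0$. If $t\leq kv$, then $\bar t=t$.
\item[(b)] If $t\leq Pv$, then $\bar t\leq kv$.
\item[(c)] If $t\notin kv\Z+(0,v)$, then $\Psi(t,v)\in v\Z$.
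\end{enumerate}
\end{lemma}
\begin{proof}
Let $I\in\N$ be minimal with $w^I\geq P$, so that $I\leq n^C$. Starting from $z=0$, apply for $i=I-1,\dots,0$ the update $(t,z)\leftarrow(t-kg_i,\,z+g_i)$, where
\[
g_i=w^i\sum_{j=1}^{w-1}\bigl(\rho(t-jV_i)-\rho(t-jV_i-v)\bigr),\qquad V_i=kw^iv.
\]
Let $\Psi$ be the final value of $z$. It is cheap, and $\bar t$ is the final value of $t$.

If $v=0$, then all $g_i$ vanish and the claims hold. Let $v>0$, and note that $V_i\geq kv\geq v$. The map $t\mapsto t-kg_i$ is the identity on $[0,V_i]$. For $1\leq j\leq w-1$, it passes affinely from $V_i$ to $v$ on $[jV_i,jV_i+v]$ and equals $t-jV_i$ on $[jV_i+v,(j+1)V_i]$. Beyond $wV_i$ it equals $t-(w-1)V_i$. This gives (a). It also shows that $[0,wV_i]$ is mapped into $[0,V_i]$, which gives (b). If $t\notin kv\Z+(0,v)$, then $g_i\in v\Z$. The update then shifts $t$ by an element of $kv\Z$, so the same condition holds at the next step. This gives (c).
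\end{proof}

For $v=1$ and $0<t\leq P$, the remainder lies in $(0,k]$. Hence, by (c),
\begin{equation}\label{eq:ceil}
\Psi_{k,P}(t,1)=\lceil t/k\rceil-1\qquad\text{for }0<t\leq P,\quad t\notin k\Z+(0,1).
\end{equation}

\begin{lemma}\label{lem:arith}
Let $k,P\in\N$ be moderate. On integers $a,z\in[-P,P]$, the maps $a\mapsto\lfloor a/k\rfloor$ and $(a,z)\mapsto az$ are cheap.
\end{lemma}
\begin{proof}
By \eqref{eq:ceil}, $\lfloor a/k\rfloor=\Psi_{k,3kP}(a+kP+1,1)-P$. For the product, the identity $az=(a+P)(z+P)-P(a+z)-P^2$ reduces us to $0\leq a,z\leq2P$. Then $a$ has at most $n^C$ digits $a_i=\lfloor a/w^i\rfloor-w\lfloor a/w^{i+1}\rfloor$ in base $w$. Each is a cheap function of $a$, and
\[
a_iz=\sum_{j=1}^{w-1}\rho\bigl(z-2P\rho(j-a_i)\bigr).
\]
We add the terms $w^ia_iz$ to an accumulator one after another.
\end{proof}

\subsection{Look-Up Tables}

We begin with the standard device of storing data in weight matrices and reading them with unit vectors.

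\begin{lemma}\label{lem:matrix}
Let $g,Y\in\N$ with $g\leq m$ and $Y$ moderate. Every map $T:[Y]\to(\A\cap[0,\infty))^g$ has an extension in $\cR_\A(Cm,\ CgY/m^2+n^C)$.
\end{lemma}
\begin{proof}
Let $m'=\lfloor m/g\rfloor$ and $\ell'=\lceil Y/(mm')\rceil\leq1+2gY/m^2$, and pad $T$ with zeros. Write the address as $a=i+m'(j+mk)$ with $i\in[m']$, $j\in[m]$, and $k\in[\ell']$, and write $T(i,j,k)$ for $T(a)$. By Lemma~\ref{lem:arith} and \eqref{eq:cheap}, the map $a\mapsto(i,j,k)$ needs width $Cm$ and depth $n^C$.

For $j\in[m]$, the vector $e(j)=(\rho(1-|j-j'|))_{j'\in[m]}$ is the $j$-th unit vector. The map $e$ lies in $\cZ(Cm,C,1)$, since all the constants $j'$ can be formed as partial sums of $m$ neurons equal to $1$. We compute $e(i)$ and $e(j)$ and carry them along.

For $t\in[\ell']$, let $T_t$ be the $gm'\times m$ matrix whose column $j'$ lists the vectors $T(i',j',t)$, $i'\in[m']$. Starting from $y=0$, apply for $t=0,\dots,\ell'-1$ the update
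\[
(y,k)\leftarrow\bigl(y+T_t\,\rho(e(j)-|k|1_m),\ k-1\bigr).
\]
Each update lies in $\cR_\A(Cm,C)$. Only the one for which $t$ equals the initial value of $k$ changes $y$. At the end, $y$ therefore consists of the blocks $y_{i'}=T(i',j,k)\in[0,2^{b_0}]^g$, with $k$ at its initial value, and
\[
T(a)=\sum_{i'\in[m']}\rho\bigl(y_{i'}-2^{b_0}(1-e(i)_{i'})1_g\bigr).\qedhere
\]
\end{proof}

Next we store words of $O(\log N)$ bits. At low precision one word occupies several weights. At high precision one weight holds several words, which we recover by bit extraction \cite{BMM}. As in \cite{SS}, \cite[Proposition~B.5]{OSB}, and \cite{Nagler}, a reduced digit alphabet keeps the weights of the decoder small.

\begin{lemma}\label{lem:table}
Let $\kappa,Y\in\N$ with $Y\leq\kappa N/\log N$. Every map $T:[Y]\to\Z\cap[-N^\kappa,N^\kappa]$ is affordable.
\end{lemma}
\begin{proof}
Let $\nu$ be the smallest multiple of $\omega$ with $2^\nu>2N^\kappa$. After adding a moderate integer, we may assume that $T$ takes values in $[2^\nu]$. Put $\beta=\min\{b,\ell\omega\}\geq b_0$. From \eqref{eq:sizes} we get $\nu\leq C\log N$ and $N\leq6m^2\ell\beta$, and hence
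\begin{equation}\label{eq:budget}
\nu\leq Cn\omega,\qquad Y\nu\leq Cm^2\ell\beta.
\end{equation}

\emph{Case 1: $\beta<2\nu$.} Let $g=\lceil\omega/\beta\rceil$ and $h=\lceil\nu/(g\beta)\rceil$. Then $g\leq w$ and $h\leq\nu/\omega\leq Cn$. As $g\beta\leq\omega+\beta\leq3\nu$, we also have $\nu\leq gh\beta\leq4\nu$. Write $T(a)=\sum_{j\in[gh]}2^{j\beta}\theta_j(a)$ with $\theta_j(a)\in[2^\beta]$. The numbers $2^{b_0-\beta}\theta_j(a)$ lie in $\A$. We split them into $h$ groups of $g$ and read the groups one after another by Lemma~\ref{lem:matrix}, carrying along $a$ and an accumulator.

After each reading, we add the $g$ numbers to the accumulator with their coefficients $2^{(j+1)\beta-b_0}$. These are integers not exceeding $2^{4\nu}$, so this step is cheap. The total width is $Cm$. By \eqref{eq:cheap} and \eqref{eq:budget}, the total depth is at most
\[
h\Bigl(\frac{CgY}{m^2}+n^C\Bigr)\leq\frac{CY\nu}{\beta m^2}+n^C\leq C\ell.
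\]

\emph{Case 2: $\beta\geq2\nu$.} Here $2^{b_0}=w$. Let $h=\lfloor\beta/(2\nu)\rfloor\geq\beta/(4\nu)$ and $\lambda=\nu/\omega$, so that $h\lambda\leq\ell$. Pad $T$ with zeros, and write $a=ha'+k$ with $k\in[h]$; this is cheap. Let $\theta_1,\dots,\theta_{h\lambda}\in[w]$ be the concatenation of the $\lambda$-digit base-$w$ expansions of $T(ha'),\dots,T(ha'+h-1)$, leading digits first. Put
\[
T'(a')=w\sum_{i=1}^{h\lambda}\theta_i(2w)^{-i}.
\]
The sum lies in $[0,1/2)$ and has at most $(\omega+1)h\lambda\leq2h\nu\leq b$ fractional bits. Hence $T'(a')\in\A$. By \eqref{eq:budget}, $T'$ has $\lceil Y/h\rceil\leq Cm^2\ell$ entries, so it is affordable by Lemma~\ref{lem:matrix}.

Initialize $z=2T'(a')\in\theta_1+[0,1/2)$ and $y=o=0$. The step
\[
\theta=\sum_{j=1}^{w-1}\bigl(\rho(2z-2j+1)-\rho(2z-2j)\bigr),\qquad(z,y)\leftarrow\bigl(2w(z-\theta),\ wy+\theta\bigr)
\]
finds $\theta=\theta_1$, appends this digit to $y$, and leaves a number $z$ of the same form with leading digit $\theta_2$. The step lies in $\cZ(Cw,C,2w)$, and thus in $\cZ(Cm,C,1)$ by Lemma~\ref{lem:ternary}. We perform it $h\lambda$ times. After every $\lambda$ steps, $y$ holds the next word, and we apply
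\[
(o,k,y)\leftarrow\bigl(o+\rho(y-w^\lambda|k|),\ k-1,\ 0\bigr),
\]
which lies in $\cZ(Cm,C\lambda,1)$, again by Lemma~\ref{lem:ternary}. As every word is less than $w^\lambda$, the final value of $o$ is $T(a)$. The decoding takes depth $Ch\lambda\leq C\ell$.
\end{proof}

\subsection{Construction of the Approximant}

We store Taylor coefficients on about $N/\log N$ cells. The Taylor remainder on each cell is approximated from a codebook shared by all cells, an idea used for univariate Lipschitz functions by Yarotsky \cite{Yarotsky}. Fix $f\in H^s$ and set
\[
J=\bigl\lceil(N/\log N)^{1/d}\bigr\rceil,\quad J_1=\bigl\lceil(\log N)^{\gamma/s_0}\bigr\rceil,\quad J_2=\bigl\lceil K^{1/s_0}\bigr\rceil,\quad R=JJ_1J_2.
\]
Then $R\leq N^C$ and $KJ^{-s}\leq2(\log N)^\gamma$.

\medskip\noindent\textbf{Step 1: the tables.} For $z\in[J]^d$, define $g_z$ on $[0,1]^d$ by
\begin{equation}\label{eq:taylor}
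f\Bigl(\frac{z+u}J\Bigr)=\sum_{|\mu|\leq r}p_{z,\mu}u^\mu+J^{-s}g_z(u),\qquad p_{z,\mu}=\frac{\partial^\mu f(z/J)}{\mu!\,J^{|\mu|}}\in[-1,1].
\end{equation}
All derivatives of $g_z$ of order at most $r$ vanish at $0$, and those of order $r$ are $(s-r)$-H\"older with constant $1$. Integrating from the origin shows that $g_z\in d^rH^s$. By \eqref{eq:KT}, there is a list $\phi_0,\phi_1,\dots$ of at most $\sqrt N$ functions in $d^rH^s$, and an index $\iota(z)$ for each $z$, with
\[
\|g_z-\phi_{\iota(z)}\|_\infty\leq C(\log N)^{-\gamma}.
\]
Consider the tables
\[
z\mapsto\iota(z),\qquad T_\mu(z)=\lfloor Kp_{z,\mu}\rfloor,\qquad T^*(i,e')=\bigl\lfloor KJ^{-s}\phi_i(e'/J_1)\bigr\rfloor,\quad e'\in[J_1]^d.
\]
Their values have magnitude at most $N^C$. Their sizes are at most $J^d$ or $\sqrt NJ_1^d$, and both are at most $CN/\log N$. After flattening their arguments by cheap affine maps, Lemma~\ref{lem:table} shows that they are affordable.

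\medskip\noindent\textbf{Step 2: approximation on a grid.} Write $a\in[R]^d$ as $a=J_1J_2z+e$ with $z\in[J]^d$ and $e\in[J_1J_2]^d$, and let $e'=\lfloor e/J_2\rfloor$ entrywise. Define
\[
F_0(a)=\sum_{|\mu|\leq r}\Bigl\lfloor\frac{T_\mu(z)\,e^\mu}{(J_1J_2)^{|\mu|}}\Bigr\rfloor+T^*(\iota(z),e').
\]
This involves boundedly many table readings and operations from Lemma~\ref{lem:arith}, so $F_0$ has an affordable extension to $\R^d$, which we fix. With $u=e/(J_1J_2)$, we have $a/R=(z+u)/J$ and $\|u-e'/J_1\|_\infty\leq1/J_1$. The term with index $\mu$ differs from $Kp_{z,\mu}u^\mu$ by at most $2$. By \eqref{eq:modulus}, the last term differs from $KJ^{-s}g_z(u)$ by at most
\[
1+CKJ^{-s}\bigl((\log N)^{-\gamma}+J_1^{-s_0}\bigr)\leq C.
\]
With \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:grid}
|F_0(a)-Kf(a/R)|\leq C,\qquad a\in[R]^d.
\end{equation}

\medskip\noindent\textbf{Step 3: approximation on the cube.} We use median smoothing \cite{Lu}, with $O(d)$ copies as in \cite{Nagler}. Let $k=2d+1$. For $i=1,\dots,k$, define the cheap map $a^{(i)}:\R^d\to\R^d$ by
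\[
a^{(i)}_j(x)=\Psi_{k,kR}(t_{ij},1),\qquad t_{ij}=k(R-1)x_j+i,
\]
and let $F(x)$ be the median of the $k$ numbers $F_0(a^{(i)}(x))$. Then $F$ is affordable.

Fix $x\in[0,1]^d$. For each $j$, at most one $i$ has $t_{ij}\in k\Z+(0,1)$. Hence there are at least $d+1$ indices $i$ for which \eqref{eq:ceil} applies in all coordinates. For these, $a^{(i)}(x)\in[R]^d$ and $\|a^{(i)}(x)/R-x\|_\infty\leq2/R$. By \eqref{eq:grid} and \eqref{eq:modulus}, they satisfy
\[
|F_0(a^{(i)}(x))-Kf(x)|\leq C+K(2d/R)^{s_0}\leq C_0.
\]
An interval that contains $d+1$ out of $2d+1$ numbers also contains their median. Thus $|F(x)-Kf(x)|\leq C_0$.\qed

\section{Proof of Proposition~\ref{prop:division}}\label{app:division}

\subsection{A Continuous Euclidean Algorithm}

The ordinary Euclidean algorithm is discontinuous, and it may gain only a bounded number of bits per step. We need a continuous version that gains $\omega$ bits per round. Combining many steps into one unimodular substitution goes back to Lehmer \cite{Lehmer}. Here the substitutions come from Farey fractions, which makes them fit together continuously.

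\begin{lemma}\label{lem:farey}
There is a cheap map $(y,z)\mapsto(u',v')$ such that, whenever $0\leq z\leq y$,
\[
0\leq v'\leq u'\leq y,\qquad v'\leq\min\{z,y/w\},
\]
and $(y,z)^T=U(u',v')^T$ for some $U\in GL_2(\Z)$, depending on $(y,z)$, with entries in $[0,w]$.
\end{lemma}
\begin{proof}
Consider the reduced fractions in $[0,1]$ with denominator at most $w$. There are at most $w^2$ of them. Consecutive ones, $p/q<p'/q'$, satisfy $p'q-pq'=1$ and $q+q'>w$ \cite[Theorems~28 and~30]{HW}. On the sector $py/q\leq z\leq p'y/q'$, put
\[
\sigma=qz-py\geq0,\qquad\sigma'=p'y-q'z\geq0,\qquad u'=\max\{\sigma,\sigma'\},\qquad v'=\min\{\sigma,\sigma'\}.
\]
Then $y=q'\sigma+q\sigma'$ and $z=p'\sigma+p\sigma'$. As $p',q,q'\geq1$ and $q+q'>w$, these identities give the inequalities and the matrix $U$.

On a ray $z=py/q$ between two sectors, both definitions give $(u',v')=(y/q,0)$. So $u'$ and $v'$ are continuous on the cone $0\leq z\leq y$. Split each sector along the ray $\sigma=\sigma'$, whose slope is the reduced fraction $(p+p')/(q+q')$. We obtain at most $2w^2$ interior rays, with reduced slopes $p_i/q_i$ and $q_i\leq2w$. Between consecutive rays, $u'$ is a linear form with integer coefficients of magnitude at most $w$.

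Across the $i$-th ray, this form changes by an integer form that vanishes at $(y,z)=(q_i,p_i)$. Since $p_i$ and $q_i$ are coprime, the change equals $k_i(q_iz-p_iy)$ with $k_i\in\Z$ and $|k_i|\leq2w$. On the cone, $u'$ is therefore its lowest linear piece plus $\sum_ik_i\rho(q_iz-p_iy)$, which is cheap. The same argument applies to $v'$.
\end{proof}

\begin{lemma}\label{lem:euclid}
Let $S\in\N$ be moderate. There are a moderate $B\in\N$ and a cheap map $x\mapsto(u,v_1,\dots,v_d)$ such that, for every $x\in[0,1]^d$, we have $0\leq u\leq1$, $0\leq v_i\leq1/S$ for all $i$, and
\begin{equation}\label{eq:unimodular}
(1,x_1,\dots,x_d)^T=U(u,v_1,\dots,v_d)^T
\end{equation}
for some $U\in GL_{d+1}(\Z)$, depending on $x$, whose absolute row sums are at most $B$.
\end{lemma}
\begin{proof}
Let $I\in\N$ be minimal with $w^I\geq S$. For $i\in[I]$ and $t,v\geq0$, put
\[
Z_i(t,v)=t+2\sum_{j=1}^w(-1)^j\rho(t-jw^iv).
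\]
As $w$ is even, this equals $\dist(t,2w^iv\Z)$ for $t\leq w^{i+1}v$ and $t-w^{i+1}v$ otherwise. Hence $0\leq Z_i\leq t$, and $Z_i\leq w^iv$ if $t\leq w^{i+1}v$. Moreover, $t=\pm Z_i+jw^iv$ for some integer $0\leq j\leq w$.

One \emph{round} takes a pair $1\geq u\geq v\geq0$ and proceeds as follows. Starting from $t=u$, update $t\leftarrow Z_i(t,v)$ for $i=I-1,\dots,0$. Then $0\leq t\leq1$, and $t\leq v$ if $v\geq w^{-I}$. Next, apply Lemma~\ref{lem:farey} to $y=\max\{t,v\}$ and $z=\min\{t,v\}$. The result is a pair $1\geq u'\geq v'\geq0$ with $v'\leq z\leq v$. If $v\geq w^{-I}$, then $y=v$ and $v'\leq v/w$. In all cases,
\[
v'\leq\max\{v/w,\ w^{-I}\}.
\]
After $I$ rounds, the smaller entry of the pair is thus at most $w^{-I}\leq1/S$.

Now start from $u=1$. For $i=1,\dots,d$, sort the pair $(u,x_i)$, apply $I$ rounds, and call the result $(u,v_i)$. Altogether this takes at most $CI^2\leq n^C$ steps, each of which is a sorting, a map $Z_i$, or the map of Lemma~\ref{lem:farey}. So the whole map is cheap. In each step, the old $(d+1)$-vector is the new one multiplied by a matrix in $GL_{d+1}(\Z)$ with absolute row sums at most $2w^I$. The product of these matrices satisfies \eqref{eq:unimodular}, and its absolute row sums are at most $B=(2w^I)^{CI^2}$, with $C\in\N$. This number is moderate.
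\end{proof}

\subsection{Construction of the Dividing Network}

We first round $h/S$ to a nearest multiple of $u$. We then express what is left in multiples of $v=\max_iv_i$, rounding toward zero. If $v$ is not extremely small, the second stage achieves accuracy $1/S$. Otherwise $x$ is very close to a rational point whose denominator is nearly $1/u$. In that case the first stage is already optimal, and the second does no harm.

Take $u,v_1,\dots,v_d$ and $B$ from Lemma~\ref{lem:euclid}, and define the moderate integers
\[
\Lambda=4B^2SP\Theta,\qquad P'=(2P+S)\Lambda.
\]
With $\Psi_1=\Psi_{2S,P'}$ and $\Psi_2=\Psi_{S,P'}$ from Lemma~\ref{lem:stair}, set
\begin{align*}
\Gamma_1&=\Psi_1(\rho(Su+2h),u)-\Psi_1(\rho(Su-2h),u),&h'&=h-S\Gamma_1,\\
\Gamma_2&=\Psi_2(\rho(h'),v)-\Psi_2(\rho(-h'),v),&\Gamma&=\Gamma_1+\Gamma_2.
\end{align*}
The map $\Gamma$ is cheap and odd in $h$. Fix $x\in[0,1]^d$. As $\xi$ will be chosen independently of $h$, it suffices to consider $0\leq h\leq P$. Write $y=h/S$.

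By Lemma~\ref{lem:stair}(a), the second term of $\Gamma_1$ vanishes and $0\leq2S\Gamma_1\leq Su+2h$. Hence $|h'|\leq P+S$. Again by Lemma~\ref{lem:stair}(a),
\begin{equation}\label{eq:second}
S|y-\Gamma|=|h'|-S\Psi_2(|h'|,v)\leq|h'|=S|y-\Gamma_1|.
\end{equation}

\medskip\noindent\textbf{Case 1: $v\geq1/\Lambda$.} Then $|h'|\leq P'v$. The first equality in \eqref{eq:second} and Lemma~\ref{lem:stair}(b) give $|y-\Gamma|\leq v\leq1/S$. The claim therefore holds for any rational point $\xi$ with $\|x-\xi\|_\infty\leq1/\Theta$.

\medskip\noindent\textbf{Case 2: $v<1/\Lambda$.} Let $(q,p_1,\dots,p_d)^T$ be the first column of the matrix $U$ in \eqref{eq:unimodular}, and put $\theta=B/\Lambda=1/(4BSP\Theta)$. Then
\begin{equation}\label{eq:near}
|1-qu|\leq\theta,\qquad|x_i-p_iu|\leq\theta,\quad i=1,\dots,d.
\end{equation}
In particular $qu\geq1/2$, so $1\leq q\leq B$ and $u\geq1/(2B)\geq1/\Lambda$. Let $\xi=(p_1,\dots,p_d)/q$. By \eqref{eq:near},
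\[
|qx_i-p_i|\leq q|x_i-p_iu|+|p_i|\,|qu-1|\leq2B\theta\leq\frac1{2\Theta}.
\]
This shows that $\|x-\xi\|_\infty\leq1/\Theta$. It also forces the integers $p_i$ into $[0,q]$, so $\xi$ is a rational point. The entries of a column of $U$ have greatest common divisor $1$, and therefore $\den(\xi)=q$.

Since $Su+2h\leq P'u$, Lemma~\ref{lem:stair}(a) and (b) give $0\leq Su+2h-2S\Gamma_1\leq2Su$, that is, $|y-\Gamma_1|\leq u/2$. If $\Gamma_1\in u\Z$, this means that $|y-\Gamma_1|=\dist(y,u\Z)$. If not, Lemma~\ref{lem:stair}(c) gives $y+u/2\in u\Z+(0,u/(2S))$, so that $\dist(y,u\Z)\geq u/2-1/(2S)$. In both cases,
\begin{equation}\label{eq:first}
|y-\Gamma_1|\leq\dist(y,u\Z)+\frac1{2S}.
\end{equation}
Finally, let $j/q$ be a point of $q^{-1}\Z$ nearest to $y$. As $0\leq y\leq P$ and $P\in\N$, we have $|j/q|\leq P$. By \eqref{eq:near}, $|ju-j/q|\leq P\theta\leq1/(2S)$. Hence $\dist(y,u\Z)\leq\dist(y,q^{-1}\Z)+1/(2S)$. Together with \eqref{eq:second} and \eqref{eq:first}, this proves
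\[
|y-\Gamma|\leq\dist(y,q^{-1}\Z)+1/S,
\]
as required.\qed

\section{Auxiliary Results}

\subsection{Combining Networks}

The following rules are standard; compare \cite[Appendix~H]{OSB}.

\begin{lemma}\label{lem:calculus}
Let $\mathbb B=-\mathbb B\subseteq\R$ contain $0$ and $1$, and let $f_i\in\cR_{\mathbb B}(V_i,L_i)$, $i=1,\dots,k$. Whenever the dimensions match,
\[
f_k\circ\dots\circ f_1\in\cR_{\mathbb B}\Bigl(2\max_iV_i,\ \sum_iL_i\Bigr),\qquad(f_1,\dots,f_k)\in\cR_{\mathbb B}\Bigl(2\sum_iV_i,\ \max_iL_i\Bigr).
\]
\end{lemma}
\begin{proof}
To compose, replace each intermediate output $z$ by the hidden layer $(\rho(z),\rho(-z))$, and the first matrix $A$ of the next network by $(A,-A)$. To form a tuple, equalize the depths by composing with identity maps. Then stack the first layers and arrange the remaining ones block-diagonally.
\end{proof}

\subsection{Removing Large Integer Weights}

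The next lemma uses Horner's scheme, as does the depth-precision tradeoff in \cite[Proposition~4.1]{OSB}. Here the base is supplied by copies of neurons, so it does not depend on the precision.

\begin{lemma}\label{lem:ternary}
There is an absolute constant $C$ such that, for all $V,L,k\in\N$,
\[
\cZ(V,L,w^k-1)\subseteq\cZ(CwV,\ CkL,\ 1).
\]
\end{lemma}
\begin{proof}
The map $\rho$ on $\R^V$ lies in $\cZ(V,2,1)$. By Lemma~\ref{lem:calculus}, it therefore suffices to treat one affine map. After appending a coordinate equal to $1$, we may assume that it is linear, $z\mapsto Az$. Write $A=\sum_{i\in[k]}w^iA_i$ with integer matrices $A_i$ whose entries have magnitude less than $w$. Starting from $y=0$, the updates $(z,y)\leftarrow(z,\,wy+A_iz)$, $i=k-1,\dots,0$, produce $y=Az$. Each update is a linear map on at most $2V+1$ coordinates with integer coefficients of magnitude at most $w$. It is realized with weights in $\{-1,0,1\}$ by one hidden layer that contains $w$ copies each of $\rho(t)$ and $\rho(-t)$ for every coordinate $t$.
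\end{proof}

\begin{thebibliography}{99}
\bibitem{AMS} M.~Abbadini, V.~Marra, and L.~Spada, \emph{Stone--Gelfand duality for metrically complete lattice-ordered groups}, arXiv:2210.15341.
\bibitem{AHM} G.~Averkov, C.~Hojny, and M.~Merkert, \emph{On the expressiveness of rational ReLU neural networks with bounded depth}, arXiv:2502.06283.
\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.
\bibitem{Clements} G.~F. Clements, \emph{Entropies of several sets of real valued functions}, Pacific J. Math. 13 (1963), 1085--1095.
\bibitem{Ferguson} Le~Baron~O. Ferguson, \emph{Approximation by Polynomials with Integral Coefficients}, Amer. Math. Soc., 1980.
\bibitem{GH} K.~R. Goodearl and D.~E. Handelman, \emph{Metric completions of partially ordered abelian groups}, Indiana Univ. Math. J. 29 (1980), 861--895.
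\bibitem{HW} G.~H. Hardy and E.~M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th ed., Oxford Univ. Press, 1979.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959), no.~2, 3--86.
\bibitem{Lehmer} D.~H. Lehmer, \emph{Euclid's algorithm for large numbers}, Amer. Math. Monthly 45 (1938), 227--233.
\bibitem{LSYZ} B.~Li, Z.~Shen, H.~Yang, and S.~Zhang, \emph{Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression}, arXiv:2609.25710.
\bibitem{Lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, \emph{Deep network approximation for smooth functions}, SIAM J. Math. Anal. 53 (2021), 5465--5506.
\bibitem{Nagler} T.~Nagler, \emph{Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693.
\bibitem{OB} W.~Ou and H.~B\"olcskei, \emph{Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression}, arXiv:2410.06378.
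\bibitem{OSB} W.~Ou, P.~Schenkel, and H.~B\"olcskei, \emph{Three quantization regimes for ReLU networks}, arXiv:2405.01952.
\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang, \emph{Optimal approximation rate of ReLU networks in terms of width and depth}, J. Math. Pures Appl. 157 (2022), 101--135.
\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag, \emph{On the computational power of neural nets}, J. Comput. System Sci. 50 (1995), 132--150.
\bibitem{Yarotsky} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017), 103--114.
\end{thebibliography}

\end{document}
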